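\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{ass}{AS}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\seeapp}[1]{\noindent\textit{Proof.} See Appendix #1.\medskip}

\title{Identifying Panel Data Triangular Models\\ without a Control Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a triangular system with $d$ continuous endogenous regressors in which the outcome equation is unrestricted and each individual has her own arbitrary, time-invariant response to the instruments. Such a system has in general no control function. We show that, when the instruments have enough range, $d+1$ periods of panel data identify the average structural function and the average partial effects, and that $d$ periods do not. The identifying formula weights the outcome by the determinant of the regressors of the next $d$ periods. It needs no distributional or completeness assumption, replaces monotonicity by a boundary condition, and allows serial dependence and feedback. We also obtain sharp bounds when the range is limited, identify dynamic binary choice models with endogenous regressors, and find the minimax rate of estimation, up to a logarithm when $d>1$.
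\end{abstract}

\section{Introduction}

Imbens and Newey (2009) (henceforth IN) show that the average structural function (ASF) of a triangular system is identified, whatever the heterogeneity in the outcome equation, if the endogenous regressor is monotone in a single unobservable and the instrument has enough range. Kasy (2011) shows that the method goes little further. Once individuals differ both in the level of the regressor and in their response to the instrument, as in the simplest random coefficient model, there is in general no control function. Kasy (2014) proposed to recover the ASF with unrestricted heterogeneity in both equations by assuming monotonicity in the instrument, but Hoderlein, Holzmann, Kasy and Meister (2017) found the argument to be invalid. Hoderlein, Holzmann and Meister (2017) (HHM) prove that even the linear triangular model with random coefficients is in general not identified.

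With a cross section one can settle for effects weighted by the response to the instrument (Angrist, Graddy and Imbens, 2000) or for bounds (Han and Kaido, 2026). Point identification of population effects has required restrictions on the heterogeneity. Masten and Torgovitsky (2016) keep a scalar first-stage unobservable, and Chen, Zhang and Cui (2026) impose an additivity condition on the instrument.

Tiwari (2021) suggests that short panels offer a way out, because random coefficients that do not change over time are partly revealed by the history of the regressors. He uses their posterior means, computed under normality, as control functions. With random coefficients, the validity of these controls is an assumption (his ACF 2). He closes by asking for a version free of distributional assumptions and for an extension to dynamic binary choice.

Other panel methods leave the question open. Fern\'andez-Val and Vella (2011) and Fern\'andez-Val and Lee (2013) estimate individual parameters and need long panels. Laage (2020) and Li (2021) treat outcomes that are linear in the regressors, given an identified control variable or an index restriction. Liu, Poirier and Shiu (2021) identify the ASF when an index of the regressors is sufficient for the individual effect. Gao and Wang (2024) allow general endogeneity and obtain bounds.

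In this paper we determine how many periods it takes to identify the ASF when the heterogeneity in both equations has arbitrary dimension. If each individual's response to the instruments is stable over time, the answer is one more than the number of endogenous regressors. To our knowledge this is the first result that point identifies the ASF in such a model with a fixed number of periods.

The argument starts from the reason why a cross section fails. As the instrument moves through its range, each individual's regressor passes through a given value $x$. Those who respond strongly pass through it quickly and are seldom seen there: an individual is represented at $x$ in inverse proportion to the Jacobian determinant of her response. To \emph{condition} on the Jacobian we would have to know it. To \emph{weight} by it we need only an unbiased estimate, however noisy. A determinant is linear in each of its $d$ columns, and each further period supplies an unbiased estimate of one column. For example, let $x_t=bz_t+\epsilon_t$ with a random slope $b>0$. Let the instruments be independent of the unobservables and i.i.d., with mean zero, variance one and density $p>0$. Then the ASF, $G$, satisfies
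\[
\int w(x)G(x)\,dx=\E\Big[\frac{y_1\,w(x_1)\,x_2z_2}{p(z_1)}\Big]
\]
for every function $w$ for which the expectation exists.

We make four contributions. First, we extend this formula to any $d$ and to nonlinear, nonmonotone responses. The weight that each individual finally receives is a topological degree, which equals one under a condition on the extreme values of the instruments. With limited range and invertible responses, the resulting bounds are as tight as if the responses were observed (Theorem \ref{th:id}). Secondly, we show that no method can do with $d$ periods, however many instruments there are (Theorem \ref{th:nec}). Thirdly, we identify the effects of intervening on a path of the regressors, and with them state dependence under arbitrary serial correlation (Theorem \ref{th:dyn}). Finally, we find the minimax rate for a known instrument design. With linear responses it is the rate of an experiment that randomizes the regressor itself (Theorem \ref{th:rate}).

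Several ingredients are borrowed. Unbiased estimates of individual slopes are used by Chamberlain (1992) and Arellano and Bonhomme (2012), and derivatives across periods by Hoderlein and White (2012). Signed weights that isolate a latent population appear in Abadie (2003), integration by parts against a density in Stoker (1986), and sequential weighting in Robins, Hern\'an and Brumback (2000). Counting roots by means of a Jacobian is the idea of the Kac--Rice formula (Aza\"is and Wschebor, 2009). The negative results use Cayley's differential operator (Caracciolo, Sokal and Sportiello, 2013) and moment matching (Lepski, Nemirovski and Spokoiny, 1999). The estimator uses the truncation of Smolyak (1963).

Section 2 presents the model and the results. Section 3 compares the method with two alternatives in an example, and section 4 concludes. Appendix A proves the identification results and Appendix B the large sample results.

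\section{Model, Identification and Estimation of Structural Measures}

We observe a random sample of individuals for $t=1,\dots,T$ and suppress the individual subscript. The model is
\begin{align}
y_t&=1\{g_t(x_t,H_{t-1},\omega)>0\},\label{eq:y}\\
x_t&=h(z_t,\omega)+\epsilon_t(H_{t-1},\omega).\label{eq:x}
\end{align}
The regressors $x_t$ and the instruments $z_t$ are in $\R^d$. The observed history is $H_t=(y_j,x_j,z_j)_{j\le t}$, with $H_0$ empty. The variable $\omega$ collects the individual effects and the shocks of all periods, and takes values in an arbitrary measurable space. Its distribution and the measurable functions $g_t$, $h$ and $\epsilon_t$ are unknown.

The only structure in (\ref{eq:x}) is that the current instrument has the same effect on a given individual in every period. The shocks may be nonstationary, serially dependent, dependent on $h$, and affected by past outcomes. The model of Tiwari (2021) has $g_t=x_t'\varphi+\theta+\zeta_t$ and $h=\pi z_t+\alpha$, and in his Appendix C the coefficients $\varphi$ and $\pi$ are random.

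We write $h(z)$ for $h(z,\omega)$, and $\nabla h$ for its Jacobian matrix, with columns $\partial_jh$. The potential regressor, the potential outcome and the ASF are
\[
x_t(z)=h(z)+\epsilon_t,\qquad y_t(x)=1\{g_t(x,H_{t-1},\omega)>0\},\qquad G_t(x)=\E\,y_t(x).
\]
Average partial effects (APEs) are differences or derivatives of $G_t$. Functions of $x$ will be identified up to Lebesgue null sets, and hence everywhere if they are continuous.

A \emph{box} is a bounded open rectangle. For a box $\Z\subset\R^d$ and all $t$ we assume:

\begin{ass}\label{as:1}
Given $(H_{t-1},\omega)$, $z_t$ has a density $p_t(\cdot\,|H_{t-1})$ that does not depend on $\omega$.
\end{ass}

\begin{ass}\label{as:2}
For some constant $\underline p>0$, $p_t(z|H_{t-1})\ge\underline p$ for all $z\in\Z$.
\end{ass}

\begin{ass}\label{as:3}
$h$ is continuously differentiable on $\R^d$, $\E\sup_{\Z}|\nabla h|^d<\infty$ and $\E|x_t|^d<\infty$.
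\end{ass}

AS \ref{as:1} is sequential exogeneity: the instruments may be assigned on the basis of past outcomes. The densities are identified, and we abbreviate $p_t(z_t|H_{t-1})$ by $p_t$.

\begin{remark}
Everything can be read conditionally on an observed vector, over which the results are then averaged. This accommodates exogenous covariates, and also instruments that are correlated with the individual effects through their time average $\bar z$. Tiwari's assumptions with the Mundlak specification, for instance, make the instruments independent of $\omega$ given $\bar z$. Conditioning on $\bar z$ costs one period. For $G_1$, AS \ref{as:1} and AS \ref{as:2} are needed only for $t\le d+1$, and AS \ref{as:2} only at histories whose instruments lie in $\Z$, since the weight defined below vanishes elsewhere.
\end{remark}

\begin{remark}
A panel does not restore a control function. Let $x_t=bz_t+\epsilon_t$, with $(b,\epsilon_1,\dots,\epsilon_T)$ nondegenerate normal and independent of the instruments. Given the history of regressors and instruments, the support of $(b,\epsilon_1)$ is the line $bz_1+\epsilon_1=x_1$. Any statistic given which $(b,\epsilon_1)$ is independent of that history must determine this line. It therefore determines $x_1$, and leaves no variation from which to learn the effect of $x_1$.
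\end{remark}

\subsection{Identification of the Average Structural Function and Average Partial Effects}

The first step is an unbiased estimate of an individual's Jacobian determinant.

\begin{lem}\label{lm:det}
Let AS \ref{as:1}--\ref{as:3} hold and $T\ge t+d$. Let $q_1,\dots,q_d$ be $C^1$ functions with compact support in $\Z$. They may depend measurably on $H_t$, provided that their gradients are bounded by a constant. Then
\[
\E\Big[\det(x_{t+1},\dots,x_{t+d})\prod_{j=1}^d\frac{-\partial_jq_j(z_{t+j})}{p_{t+j}}\,\Big|\,H_t,\omega\Big]
=\det\Big(\int q_1\partial_1h\,dz,\dots,\int q_d\partial_dh\,dz\Big).
\]
\end{lem}

\begin{proof}
Put $v_j=-x_{t+j}\partial_jq_j(z_{t+j})/p_{t+j}$ and $\bar v_j=\int q_j\partial_jh\,dz$. By AS \ref{as:1} and integration by parts,
\[
\E(v_j|H_{t+j-1},\omega)=-\int\{h(z)+\epsilon_{t+j}\}\,\partial_jq_j(z)\,dz=\bar v_j .
\]
The $v_j$ and $\bar v_j$ have finite $d$th moments, so every determinant formed from them is integrable by H\"older's inequality. The determinant is linear in each column, and each $\bar v_j$ is a function of $(H_t,\omega)$. Conditioning $\det(v_1,\dots,v_d)$ on $(H_{t+j-1},\omega)$ for $j=d,\dots,1$ therefore replaces $v_j$ by $\bar v_j$, one column at a time.
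\end{proof}

Fix a kernel $k\in C_c^\infty((-1,1)^d)$ with $\int k=1$, and let $k_\lambda(u)=\lambda^{-d}k(u/\lambda)$. Let $\Z^\lambda$ be the set of $z$ with $z+[-\lambda,\lambda]^d\subset\Z$. Our weight is the observable variable
\begin{equation}\label{eq:R}
R_t^\lambda=\frac{1\{z_t\in\Z^\lambda\}}{p_t}\,\det(x_{t+1},\dots,x_{t+d})\prod_{j=1}^d\frac{-\partial_jk_\lambda(z_{t+j}-z_t)}{p_{t+j}} .
\end{equation}

To describe what it recovers, let $\kappa_t(x)=\kappa_t(x;\Z)$ be the Brouwer degree of $x_t(\cdot)$ on $\Z$ at $x$, set to zero if $x\in x_t(\partial\Z)$. For almost every $x$,
\begin{equation}\label{eq:deg}
\kappa_t(x)=\sum_{z\in\Z:\;x_t(z)=x}\sgn\det\nabla h(z).
\end{equation}
Thus $\kappa_t(x)$ counts, with signs, the instrument values that would bring the individual to $x$. It depends only on the restriction of $x_t(\cdot)$ to the boundary of $\Z$. If $d=1$ and $\Z=(\underline z,\overline z)$, it is one whenever $x_t(\underline z)<x<x_t(\overline z)$, however often the response turns back in between. Our counterpart of the large support assumption of IN is:

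\begin{ass}\label{as:4}
An open set $\X\subset\R^d$ and boxes $\Z_1\subseteq\Z_2\subseteq\cdots$ are given, and each box satisfies AS \ref{as:2} and AS \ref{as:3}. For almost every $x\in\X$, almost surely, $\kappa_t(x;\Z_n)\to1$ and $\sup_n|\kappa_t(x;\Z_n)|\le\bar\kappa$, where $\bar\kappa$ is a constant.
\end{ass}

Each of the following conditions, holding almost surely, implies the statements about $\kappa_t$ (see Appendix A).
\begin{enumerate}
\item[(i)] All the boxes equal $\Z$. For each $x\in\X$ and each $j$, the $j$th coordinate of $x_t(z)-x$ is positive on the face of $\Z$ where the $j$th instrument is largest, and negative on the opposite face.
\item[(ii)] $d=1$, $\Z_n\uparrow\R$, and $h(z)\to\pm\infty$ as $z\to\pm\infty$.
\item[(iii)] $\Z_n\uparrow\R^d$, and $h$ is a bijection of $\R^d$ with $\det\nabla h>0$.
\end{enumerate}
In (ii) and (iii) we may take $\X=\R^d$.

\begin{theo}\label{th:id}
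Let AS \ref{as:1}--\ref{as:3} hold and $T\ge t+d$.

(a) For every bounded measurable function $w$,
\begin{equation}\label{eq:main}
\lim_{\lambda\to0}\E\big[y_t\,w(x_t)R_t^\lambda\big]=\int w(x)\,\E[y_t(x)\kappa_t(x)]\,dx ,
\end{equation}
and the same holds with $y_t$ and $y_t(x)$ replaced by one. Hence $\tilde G_t(x;\Z)=\E[y_t(x)\kappa_t(x)]$ and $Q_t(x)=\E\kappa_t(x)$ are identified.

(b) Under AS \ref{as:4} the ASF is identified on $\X$, and $G_t(x)=\lim_n\tilde G_t(x;\Z_n)$.

(c) Suppose instead that, almost surely, $z_t\in\Z$ and $h$ is one-to-one on the closure of $\Z$ with $\det\nabla h>0$. Then the identified set for $G_t$ consists of all measurable functions with
\begin{equation}\label{eq:bounds}
\tilde G_t\le G_t\le\tilde G_t+1-Q_t .
\end{equation}
It would be no smaller with more periods, or if $h$ and all the $\epsilon_j$ were observed.
\end{theo}
\seeapp{A}

Taking $t=1$, we see that $d+1$ periods suffice. The bounds have the form that IN and Tiwari obtain when a control function is available. The proof of (a) and (b) does not use that the outcome is binary. For a real outcome it applies to each indicator $1\{y_t\le c\}$, and so identifies the distribution of $y_t(x)$ and the quantile structural function. These are the objects sought by Kasy (2014), and with one regressor they cost one additional period.

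\begin{remark}
Let $d=1$. Stability of $h$ is testable, because $Q_1(x)=\Pr(x_1(\underline z)<x)-\Pr(x_1(\overline z)<x)$ is identified from the first period alone and must agree with the function obtained in (a). Stability can also be weakened. If the response $h_t$ changes over time and each $h_t$ satisfies AS \ref{as:3}, the right side of Lemma \ref{lm:det} is $\int q_1h_{t+1}'$. Equation (\ref{eq:main}) then still holds if the slope is a martingale, $\E(h_{t+1}'(z)|H_t,h_t)=h_t'(z)$.
\end{remark}

\begin{remark}
Continuous instruments are essential in this model. If $z_t$ takes finitely many values, each individual can reach only finitely many $x$, and the construction in the proof of (c) makes $G_t$ arbitrary. Tiwari (2021, Lemma 3) argues that discrete instruments suffice for the support condition in his model. His proof treats the two controls $\hat\alpha$ and $\hat\epsilon_t$ one at a time. Since $\hat\alpha+\hat\epsilon_t=x_t-\pi z_t$, their joint support given $x_t$ lies in finitely many proper affine subspaces, so the joint support condition fails. We do not use that lemma.
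\end{remark}

AS \ref{as:4} gives all individuals the same orientation, which excludes normally distributed slopes. With linear responses this restriction can be removed, at the price of using extreme instrument values.

\begin{prop}\label{pr:lin}
Let $T=d+1$ and $x_t=Bz_t+\epsilon_t$, where $B$ and the $\epsilon_t$ are functions of $\omega$ and $\det B\neq0$ almost surely. If $(z_1,\dots,z_T)$ is independent of $\omega$ and has an everywhere positive density, then $G_1$ is identified on $\R^d$.
\end{prop}
\seeapp{A}

\subsection{The Number of Periods Required}

One might hope that a better method, further instruments, or normal and independent shocks would save a period. They do not.

\begin{theo}\label{th:nec}
Let $T\le d$ and $x_t=Ah_0(z_t)+\epsilon_t$, where
\begin{itemize}
\item the instruments have any dimension and any distribution, and $h_0$ is any function into $\R^d$, random or not;
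\item $A$ is a random $d\times d$ matrix with a density that is bounded away from zero near some matrix of positive determinant;
\item the $\epsilon_t$ are i.i.d.\ $\mathrm N(0,I_d)$, and $(z_t)_{t\le T}$, $h_0$, $A$ and $(\epsilon_t)_{t\le T}$ are independent.
\end{itemize}
For every $\psi\in C_c^\infty(\R^d)$ there are two models with this reduced form that generate the same distribution of the data, and whose ASFs differ in every period by $c\psi$ for a constant $c\ne0$. In both,
\[
y_t(x)=1\{m(x,A,\theta,\epsilon_t)>U_t\},
\]
where $m$ is smooth and strictly increasing in each coordinate of $x$, and the scalar $\theta$ and the uniform variables $U_t$ are independent of each other and of everything else.
\end{theo}
\seeapp{A}

Take $h_0(z)=z$, i.i.d.\ normal instruments, and $A$ bounded with positive determinant. Then both models satisfy AS \ref{as:1}--\ref{as:4} with $\X=\R^d$. Taking $A$ normal gives the setting of Proposition \ref{pr:lin}. In either setting, therefore, \emph{the ASF is identified if and only if $T\ge d+1$}. Since $\psi$ is arbitrary, no APE at a fixed point is identified with fewer periods, nor is any average of APEs with given weights. For $d=1$ the outcomes have the form $1\{x_t+u_t>0\}$, and the theorem is a binary response analogue of the negative result of HHM.

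The next result shows that the additivity of the shock in (\ref{eq:x}) cannot be replaced by the monotonicity that IN assume.

\begin{prop}\label{pr:nonsep}
Let $d=1$ and let $T$ be any finite number. There are two models
\[
y_t=1\{x_t+u(\alpha,\epsilon_t,U_t)>0\},\qquad x_t=h(z_t,\alpha,\epsilon_t),
\]
with the same distribution of the data and different continuous ASFs. In both, $\alpha$ is scalar, the $\epsilon_t$ and $U_t$ are uniform, and all of these are independent of each other and of the instruments. The function $h$ is smooth, strictly increasing in $z$ and in $\epsilon$, and maps $z\in\R$ onto $\R$.
\end{prop}
\seeapp{A}

\subsection{Identification of Dynamic Effects and Structural Coefficients}

Suppose now that past instruments do not enter $g_t$. For a path $\bar x=(\bar x_1,\dots,\bar x_S)$ define recursively
\[
y_t[\bar x]=1\{g_t(\bar x_t,(y_j[\bar x],\bar x_j)_{j<t},\omega)>0\}.
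\]
These are the outcomes of an experiment that imposes the path $\bar x$ on everybody.

\begin{theo}\label{th:dyn}
Suppose that past instruments do not enter $g_t$. Let AS \ref{as:1}--\ref{as:4} hold, with moments of order $dS$ in AS \ref{as:3}. If $T\ge S(d+1)$, the joint distribution of $(y_1[\bar x],\dots,y_S[\bar x])$ is identified for almost every $\bar x\in\X^S$.
\end{theo}

\begin{cor}\label{co:dyn}
Let $y_t=1\{\gamma y_{t-1}+x_t'\varphi+\theta+\zeta_t>0\}$, where $\gamma$ and $\varphi$ are constants with $|\varphi|=1$, and $y_0$, $\theta$ and the $\zeta_t$ are arbitrary functions of $\omega$. If the conditions of Theorem \ref{th:dyn} hold with $S=2$ and $\X=\R^d$, then $\gamma$, $\varphi$ and the distribution of $\theta+\zeta_2$ are identified.
\end{cor}
\seeapp{A}

The corollary covers the dynamic model proposed by Tiwari, including the APEs of $x_2$ and of $y_1$. With one endogenous regressor it uses four periods. Unlike Honor\'e and Kyriazidou (2000), it allows the errors to be serially dependent and correlated with the regressors. The role of the special regressor of Honor\'e and Lewbel (2002) is played by the reweighted endogenous regressor, and large support is again what makes the argument work.

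\subsection{Estimation}

We consider the estimation of $G_1$ at a point, taken to be $0$, from $N$ individuals observed for a fixed number $T\ge d+1$ of periods. Let the instruments be i.i.d.\ uniform on $(-2,2)^d$ and independent of $\omega$. The upper bound below holds, with the same proof, for any known design that satisfies AS \ref{as:1} and AS \ref{as:2} on this box.

Put $\Z=(-1,1)^d$ and $\X=(-\frac14,\frac14)^d$. For $r,s>0$ and a sufficiently large constant $M$, let $\mathcal P(r,s)$ be the class of models (\ref{eq:y})--(\ref{eq:x}) that satisfy AS \ref{as:3} and in which
\begin{itemize}
\item $|x_t|\le M$, and $x_1$ has a density bounded by $M$;
\item $\kappa_1(x;\Z)=1$ almost surely for each $x\in\X$;
\item $\nabla h$ has H\"older norm of order $r$ at most $M$ on $[-2,2]^d$;
\item $G_1$ has H\"older norm of order $s$ at most $M$ on $\X$.
\end{itemize}
By $r=\infty$ we mean that $h$ is affine with $|\nabla h|\le M$. No smoothness is required of the distribution of the unobservables.

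Choose $k$ so that its moments of positive order up to $\max(r,s)$ vanish (up to $s$ if $r=\infty$). Put $\Delta_0=k$ and $\Delta_l=k_{2^{-l}}-k_{2^{1-l}}$ for $l\ge1$. The estimator is the sample mean
\begin{align}
\hat G&=\frac1N\sum_{i=1}^Ny_{i1}\,k_\tau(x_{i1})\,R_i,\label{eq:est}\\
R&=\frac{1\{z_1\in\Z\}}{p_1}\det(x_2,\dots,x_{d+1})\sum_{l_1+\dots+l_d\le L}\ \prod_{j=1}^d\frac{-\partial_j\Delta_{l_j}(z_{1+j}-z_1)}{p_{1+j}}.\nonumber
\end{align}
For $d=1$ the sum telescopes to a single kernel, as in (\ref{eq:R}). For $d>1$ it avoids the requirement that all $d$ later instruments be very close to $z_1$ at once.

\begin{theo}\label{th:rate}
Let $\rho_N=N^{-1/\{2+d/s+(d+2)/r\}}$. There are constants $0<c\le C<\infty$ such that, for large $N$,
\[
c\,\rho_N\le\inf_{\check G}\sup_{\mathcal P(r,s)}\big\{\E(\check G-G_1(0))^2\big\}^{1/2}\le C\rho_N(\log N)^{d-1},
\]
where the infimum is over all estimators. The upper bound is attained by (\ref{eq:est}) with $\tau^s\asymp2^{-Lr}\asymp\rho_N$. If $r=\infty$, it is attained with $L=0$ and without the logarithm, so that the minimax rate is $N^{-s/(2s+d)}$.
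\end{theo}
\seeapp{B}

The rate $N^{-s/(2s+d)}$ is that of nonparametric regression on an exogenous regressor (Stone, 1980). With affine responses, moreover, replacing $k_\tau$ in (\ref{eq:est}) by a fixed bounded $w$ supported in $\X$ gives a mean of bounded i.i.d.\ variables with expectation exactly $\int wG_1$. Taking $w=-\partial_jw_0$ for $w_0\in C_c^1(\X)$ gives an unbiased, $\sqrt N$-consistent and asymptotically normal estimator of the weighted APE $\int w_0\,\partial_jG_1$.

\section{Comparison with Alternative Methods}

The following example can be solved exactly. Let
\[
y_t=1\{\varphi x_t+\zeta_t>0\},\qquad x_t=bz_t+\epsilon_t,\qquad t=1,2,
\]
where $(b,\varphi)$ equals $(1,-2)$ or $(3,3)$ with equal probabilities. Let $z_t$ be uniform on $(-2,2)$, $\epsilon_t$ uniform on $(-1,1)$ and $\zeta_t$ standard normal, all independent of each other, over time, and of the type. For $|x|<1$, each method below recovers a mixture $a\Phi(-2x)+(1-a)\Phi(3x)$. The ASF has $a=1/2$.

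The density of $x_1$ at such $x$, given the type, is $1/(4b)$. The regression of $y_1$ on $x_1$ therefore has $a=3/4$.

The method of IN integrates $\E(y_1|x_1=x,V=v)$ over $v\in(0,1)$, where $V=F(x_1|z_1)$ and $F$ is the conditional distribution function of $x_1$. Its support condition holds here. For $z\in[(x-1)/3,(x+1)/3]$ the two types are equally likely given $x_1=x$ and $z_1=z$, and $\partial F(x|z)/\partial z=-1$. These $z$ account for two thirds of the range of $V$. On the remaining third only the first type occurs. Hence $a=2/3$.

For our method, $\E(x_2z_2|H_1,\omega)=4b/3$ and $p_1=1/4$. A change of variables gives $3\E[y_1w(x_1)x_2z_2]=\int wG_1$ for $w$ supported in $(-1,1)$.

\begin{table}[h]
\centering
\caption{Population values in the example}
\begin{tabular}{lcc}
\hline\hline
 & Weight $a$ on the first type & APE at $x=0$\\ \hline
True value & $1/2$ & $\phantom{-}0.199$\\
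Regression of $y_1$ on $x_1$ & $3/4$ & $-0.299$\\
Control function of IN & $2/3$ & $-0.133$\\
Weighting by the Jacobian & $1/2$ & $\phantom{-}0.199$\\
\hline\hline
\end{tabular}
\end{table}

The control function gives the wrong sign, although the instrument is randomized, has enough range, and raises everybody's regressor.

\section{Concluding Remarks}

When responses to the instruments are heterogeneous but stable, the ASF of a triangular system with $d$ endogenous regressors is identified from $d+1$ periods and from no fewer. The heterogeneity need not be recovered, controlled for, or given a distribution. An unbiased estimate of one determinant is enough.

The results have limits. The instruments must be continuous and, given observables, independent of the individual effects. The necessity of $d+1$ periods concerns an unrestricted or merely monotone outcome equation, and index restrictions may lower the count. We do not know whether $S(d+1)$ periods are necessary in Theorem \ref{th:dyn}, or whether the logarithm in Theorem \ref{th:rate} can be removed. Estimation with an unknown instrument density also remains to be studied.

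\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics}, 113, 231--263.
\item Angrist, J., Graddy, K. and Imbens, G. (2000). The interpretation of instrumental variables estimators in simultaneous equations models with an application to the demand for fish. \emph{Review of Economic Studies}, 67, 499--527.
\item Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies}, 79, 987--1020.
\item Aza\"is, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.
\item Caracciolo, S., Sokal, A. and Sportiello, A. (2013). Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. \emph{Advances in Applied Mathematics}, 50, 474--594.
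\item Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica}, 60, 567--596.
\item Chen, S., Zhang, P. and Cui, Y. (2026). Double machine learning of continuous treatment effects with additive instrumental variables. arXiv:2601.01471.
\item Evans, L. and Gariepy, R. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.
\item Fern\'andez-Val, I. and Lee, J. (2013). Panel data models with nonadditive unobserved heterogeneity: estimation and inference. \emph{Quantitative Economics}, 4, 453--481.
\item Fern\'andez-Val, I. and Vella, F. (2011). Bias corrections for two-step fixed effects panel data estimators. \emph{Journal of Econometrics}, 163, 144--162.
\item Fonseca, I. and Gangbo, W. (1995). \emph{Degree Theory in Analysis and Applications}. Oxford University Press.
\item Gao, W. Y. and Wang, R. (2024). Identification in nonlinear dynamic panel models under partial stationarity. arXiv:2401.00264.
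\item Han, S. and Kaido, H. (2026). Set-valued control functions. arXiv:2403.00347.
\item Hoderlein, S., Holzmann, H., Kasy, M. and Meister, A. (2017). Corrigendum: Instrumental variables with unrestricted heterogeneity and continuous treatment. \emph{Review of Economic Studies}, 84, 964--968.
\item Hoderlein, S., Holzmann, H. and Meister, A. (2017). The triangular model with random coefficients. \emph{Journal of Econometrics}, 201, 144--169.
\item Hoderlein, S. and White, H. (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. \emph{Journal of Econometrics}, 168, 300--314.
\item Honor\'e, B. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. \emph{Econometrica}, 68, 839--874.
\item Honor\'e, B. and Lewbel, A. (2002). Semiparametric binary choice panel data models without strictly exogeneous regressors. \emph{Econometrica}, 70, 2053--2063.
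\item Imbens, G. and Newey, W. (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica}, 77, 1481--1512.
\item Kasy, M. (2011). Identification in triangular systems using control functions. \emph{Econometric Theory}, 27, 663--671.
\item Kasy, M. (2014). Instrumental variables with unrestricted heterogeneity and continuous treatment. \emph{Review of Economic Studies}, 81, 1614--1636.
\item Laage, L. (2020). A correlated random coefficient panel model with time-varying endogeneity. arXiv:2003.09367.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 221--253.
\item Li, M. (2021). Identification and estimation in a time-varying endogenous random coefficient panel data model. arXiv:2110.00982.
\item Liu, L., Poirier, A. and Shiu, J.-L. (2021). Identification and estimation of partial effects in nonlinear semiparametric panel models. arXiv:2105.12891.
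\item Masten, M. and Torgovitsky, A. (2016). Identification of instrumental variable correlated random coefficients models. \emph{Review of Economics and Statistics}, 98, 1001--1005.
\item Robins, J., Hern\'an, M. and Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology}, 11, 550--560.
\item Smolyak, S. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Mathematics Doklady}, 4, 240--243.
\item Stoker, T. (1986). Consistent estimation of scaled coefficients. \emph{Econometrica}, 54, 1461--1481.
\item Stone, C. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics}, 8, 1348--1360.
\item Tiwari, A. K. (2021). A control function approach to estimate panel data binary response model. arXiv:2102.12927.
\item Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
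\end{list}

\appendix

\section{Proofs}

\subsection*{Preliminaries}

Let $X:\R^d\to\R^d$ be $C^1$ and let $\Z$ be a box. We use the following standard facts.
\begin{itemize}
\item The area formula (Evans and Gariepy, 1992, section 3.3): for bounded Borel $u$,
\[
\int_\Z u(z)\,|\det\nabla X(z)|\,dz=\int\sum_{z\in\Z:\,X(z)=x}u(z)\,dx .
\]
\item The set $X(\partial\Z)$ and, by Sard's theorem, the set of critical values of $X$ are null.
\item The degree (Fonseca and Gangbo, 1995, chapters 1 and 2) is defined and locally constant for $x\notin X(\partial\Z)$. At regular values it is the signed count in (\ref{eq:deg}). It is invariant under homotopies that do not take the value $x$ on $\partial\Z$.
\end{itemize}
Taking $u=\Psi(X)\sgn\det\nabla X$ and $u=1$ gives, for bounded Borel $\Psi$,
\begin{equation}\label{eq:area}
\int_\Z\Psi(x_t(z))\det\nabla h(z)\,dz=\int\Psi(x)\kappa_t(x)\,dx,\qquad \int|\kappa_t|\,dx\le\int_\Z|\det\nabla h|\,dz .
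\end{equation}
Off $x_t(\partial\Z)$, $\kappa_t(x)$ is the limit of the first integral as $\Psi$ runs through the uniform densities on shrinking balls around $x$. So $\kappa_t$ is jointly measurable in $(x,H_{t-1},\omega)$.

We now verify the sufficient conditions for AS \ref{as:4}. Under (i), let $z^0$ be the centre of $\Z$. The homotopy $(1-a)(x_t(z)-x)+a(z-z^0)$, $a\in[0,1]$, has no zero on $\partial\Z$, so $\kappa_t(x)=1$. Under (ii), $\kappa_t(x)=1\{x_t(\underline z)<x\}-1\{x_t(\overline z)<x\}$ off the two boundary values. This is at most one in absolute value, and it equals one for large boxes. Under (iii), $\kappa_t(x;\Z_n)=1\{x\in x_t(\Z_n)\}\uparrow1$.

\begin{lem}\label{lm:J}
Let AS \ref{as:1}--\ref{as:3} hold and put $J_t=1\{z_t\in\Z\}\det\nabla h(z_t)/p_t$. For bounded measurable $\Psi$,
\[
\E[\Psi(x_t,H_{t-1},\omega)J_t\,|\,H_{t-1},\omega]=\int\Psi(x,H_{t-1},\omega)\kappa_t(x)\,dx .
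\]
\end{lem}

\begin{proof}
By AS \ref{as:1} and AS \ref{as:2}, the left side is the first integral in (\ref{eq:area}).
\end{proof}

\begin{lem}\label{lm:mom}
Let $\mathcal V$ be a finite-dimensional space of continuous functions on $[-1,1]$ that contains the constants, and let $\Gamma\notin\mathcal V$ be continuous. There are probability distributions $\mu_+$ and $\mu_-$ on $[-1,1]$ that give the same mean to every function in $\mathcal V$, and give $\Gamma$ the means $\frac12\int\Gamma\pm\eta$ for some $\eta>0$.
\end{lem}

\begin{proof}
Let $e$ be the residual of the $L^2$ projection of $\Gamma$ on $\mathcal V$. Take the densities $\frac12\pm ce$ with $c>0$ small. Then $\eta=c\int e^2$.
\end{proof}

In particular, for each $T$ there are distributions $\mu_\pm$ on $[-1,1]$ with
\begin{equation}\label{eq:mu}
\int\theta\,d\mu_\pm=\pm\eta,\qquad\int\theta^j\,d\mu_+=\int\theta^j\,d\mu_-\quad(2\le j\le T).
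\end{equation}

\subsection*{Proof of Theorem \ref{th:id}}

(a) Lemma \ref{lm:det}, with every $q_j$ equal to $1\{z_t\in\Z^\lambda\}k_\lambda(\cdot-z_t)$, gives
\begin{equation}\label{eq:ER}
\E(R_t^\lambda|H_t,\omega)=\frac{1\{z_t\in\Z^\lambda\}}{p_t}\det\int k_\lambda(z-z_t)\nabla h(z)\,dz .
\end{equation}
As $\lambda\to0$ this tends to $J_t$, because $\nabla h$ is continuous. It is bounded by a constant times $\sup_\Z|\nabla h|^d$, which is integrable. Since $y_tw(x_t)$ is a bounded function of $H_t$, the limit in (\ref{eq:main}) is $\E[y_tw(x_t)J_t]$.

Now apply Lemma \ref{lm:J} with $\Psi=y_t(x)w(x)$. By the inequality in (\ref{eq:area}), $\E\int|\kappa_t|<\infty$, so Fubini's theorem gives (\ref{eq:main}). The argument with one in place of $y_t$ is the same. An integrable function is determined almost everywhere by its integrals against bounded functions, so $\tilde G_t$ and $Q_t$ are identified.

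(b) This follows from (a) by bounded convergence.

(c) Here $\kappa_t(x)=1\{x\in x_t(\Z)\}$. Thus $G_t-\tilde G_t=\E[y_t(x)(1-\kappa_t(x))]$ lies between $0$ and $1-Q_t$.

Conversely, any measurable function between the bounds equals $\tilde G_t+a(1-Q_t)$ for a measurable $a:\R^d\to[0,1]$. Add to $\omega$ a uniform variable $U$, independent of everything else. Keep $g_t$ where $\kappa_t(x)=1$, and replace it by $a(x)-U$ elsewhere. The new ASF is $\tilde G_t+a(1-Q_t)$. Since $x_t\in x_t(\Z)$ almost surely, no observed variable of any period changes, and neither do $h$ and the $\epsilon_j$. All the assumptions continue to hold. \qed

\subsection*{Proof of Proposition \ref{pr:lin}}

By reweighting, we know the distribution that the data would have if the instruments were drawn, independently of $\omega$, from any other density. Let $f$ be the $\mathrm N(0,I_d)$ density and $e_j$ the $j$th unit vector. Draw $z_1,u_1,\dots,u_d$ independently from $f$, and put $z_{1+j}=ne_j+u_j$. As $n\to\infty$, $x_{1+j}/n\to Be_j$ almost surely. So the distribution of $(y_1,x_1,z_1,B)$ under this design is identified, as a weak limit. For $w\ge0$, Tonelli's theorem and the substitution $x=Bz+\epsilon_1$ give
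\[
\E\big[y_1w(x_1)\,|\det B|/f(z_1)\big]=\int w(x)G_1(x)\,dx .
\]
Hence $G_1$ is identified. \qed

\subsection*{Proof of Theorem \ref{th:nec}}

\emph{Step 1: Cayley's operator.} Let $\mathsf D$ be the $d\times d$ matrix of the commuting operators $\partial/\partial A_{ij}$, and let $\Omega=\det\mathsf D$. Expanding both determinants over permutations $\sigma$,
\begin{equation}\label{eq:cay}
\Omega\det A=\sum_\sigma(\sgn\sigma)^2=d!\,.
\end{equation}
On the other hand, let $F$ be a smooth function that depends on $A$ only through $Av_1,\dots,Av_n$, where $n<d$. We claim that $\Omega F=0$. Choose $v\ne0$ orthogonal to $v_1,\dots,v_n$. Then $F(A+uv')=F(A)$ for all $u\in\R^d$, so every entry of $\mathsf Dv$ annihilates $F$. Multiplying by the adjugate of $\mathsf D$ gives $v\,\Omega F=0$, which proves the claim.

\emph{Step 2: the two models.} Let $p_A$ be the density of $A$. Let $\beta$ be a smooth function of $A$ with integral one, supported in a closed ball on which $\det A$ and $p_A$ are bounded below by a positive constant. Put $\nu=(-1)^d\Omega\beta$. Integration by parts gives $\int\nu F\,dA=\int\beta\,\Omega F\,dA$ for every smooth $F$.

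Let $\chi\in C_c^\infty(\R^d)$ have integral one, let $f$ be the $\mathrm N(0,I_d)$ density, and let $\iota$ be the vector of ones. For $|\theta|\le1$ define
\[
m(x,A,\theta,\epsilon)=\Phi(\iota'x)+\delta\,\theta\,\psi(x)\,\frac{\nu(A)}{p_A(A)}\,\frac{\chi(A^{-1}(x-\epsilon))}{f(\epsilon)},
\]
where the second term is zero for $A$ outside the ball. That term vanishes unless $(x,A,\epsilon)$ lies in a fixed compact set, on which the term and its gradient in $x$ are $O(\delta)$. So for small $\delta>0$, $m$ takes values in $(0,1)$ and is strictly increasing in each coordinate of $x$. The two models take $\theta\sim\mu_+$ and $\theta\sim\mu_-$ from (\ref{eq:mu}).

\emph{Step 3: the ASFs differ.} On the ball, $\int\chi(A^{-1}(x-\epsilon))\,d\epsilon=\det A$. Hence, by (\ref{eq:cay}),
\[
G^\pm(x)=\Phi(\iota'x)\pm\delta\eta\,\psi(x)\int\nu(A)\det A\,dA=\Phi(\iota'x)\pm d!\,\delta\eta\,\psi(x).
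\]

\emph{Step 4: the data do not.} Condition on $h_0$ and the instruments, and put $v_t=h_0(z_t)$, so that $x_t-\epsilon_t=Av_t$. Write $\Phi_t=\Phi((2y_t-1)\iota'x_t)$. The density of $(y_t,x_t)_{t\le T}$ is
\[
\iint\prod_{t=1}^T\Big\{f(x_t-Av_t)\Phi_t+(2y_t-1)\,\delta\theta\,\psi(x_t)\chi(v_t)\frac{\nu(A)}{p_A(A)}\Big\}\,d\mu_\pm(\theta)\,p_A(A)\,dA .
\]
The product is a polynomial in $\theta$ of degree at most $T$. By (\ref{eq:mu}) only its linear term can distinguish the models. The two densities therefore differ by
\[
2\delta\eta\sum_{t=1}^T(2y_t-1)\psi(x_t)\chi(v_t)\Big(\prod_{j\ne t}\Phi_j\Big)\int\nu(A)\prod_{j\neq t}f(x_j-Av_j)\,dA .
\]
The last product depends on $A$ only through the $T-1<d$ vectors $Av_j$, $j\ne t$. By Step 1, $\Omega$ annihilates it, so every integral is zero. \qed

\subsection*{Proof of Proposition \ref{pr:nonsep}}

Take $a,\chi,\psi\in C_c^\infty(\R)$ with $a(0)=0$, $a'(0)>0$, $\chi\ge0$, $\chi\not\equiv0$ and $\psi(0)=1$. For $|\alpha|\le1$ put
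\[
F(x|z,\alpha)=\Phi(x-z)+\alpha\,a(x)\chi(z).
\]
If $a$ is small in the $C^1$ norm, the partial derivatives satisfy $F_x>0$ and $F_z<0$ everywhere. For $e\in(0,1)$, the equation $F(x|z,\alpha)=e$ then has unique smooth solutions $x=h(z,\alpha,e)$ and $z=z(x,\alpha,e)$, and $h$ has the stated properties. Define
\[
m(x,\alpha,e)=\Phi(x)+\delta\,\frac{\psi(x)\chi(z)}{F_x(x|z,\alpha)}\quad\text{at }z=z(x,\alpha,e),
\]
and let $y_t(x)=1\{m(x,\alpha,\epsilon_t)>U_t\}$. The second term of $m$ is smooth and vanishes unless $(x,z,\alpha)$ lies in a compact set. So for small $\delta>0$, $m$ is an increasing bijection from $x\in\R$ onto $(0,1)$, and the outcome has the stated form.

Given $(z_t,\alpha)$, the density of $x_t$ is $F_x$, and the density of $x_t$ on the event $y_t=1$ is $\Phi F_x+\delta\psi\chi$. Both are affine in $\alpha$. The periods are conditionally independent, so the distribution of the data depends only on the first $T$ moments of $\alpha$.

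The ASF is continuous. Let $\phi=\Phi'$. Since $-F_z(0|z,\alpha)=\phi(z)$, its value at zero is $\E\Gamma(\alpha)$, where
\[
\Gamma(\alpha)=\int_0^1m(0,\alpha,e)\,de=\frac12+\delta\int\frac{\chi(z)\phi(z)}{\phi(z)+\alpha\,a'(0)\chi(z)}\,dz .
\]
For $n\ge1$, the $n$th derivative of $\Gamma$ at zero is $(-1)^nn!\,\delta\int\chi\,(a'(0)\chi/\phi)^n\ne0$. So $\Gamma$ is not a polynomial. Lemma \ref{lm:mom}, with $\mathcal V$ the polynomials of degree at most $T$, provides the two distributions of $\alpha$. \qed

\subsection*{Proof of Theorem \ref{th:dyn}}

Fix $a\in\{0,1\}^S$ and a bounded measurable $w$ with compact support in $\X^S$. Put
\[
\Psi_S=1\{(y_1,\dots,y_S)=a\}\,w(x_1,\dots,x_S).
\]
For each $t\le S$ choose a box $\Z_{n_t}$, and define $J_t$ with that box. Define $R_t^\lambda$ by (\ref{eq:R}) with the same box, but using the block of periods $S+(t-1)d+1,\dots,S+td$ in place of $t+1,\dots,t+d$. The blocks are disjoint. The moments of order $dS$ make all the products below integrable.

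Apply Lemma \ref{lm:det} to the blocks in reverse order. Each application replaces one $R_t^\lambda$ by the right side of (\ref{eq:ER}), which is a function of $(H_S,\omega)$. By dominated convergence,
\[
\lim_{\lambda\to0}\E\Big[\Psi_S\prod_{t\le S}R_t^\lambda\Big]=\E\Big[\Psi_S\prod_{t\le S}J_t\Big].
\]
So the right side is identified for all $n_1,\dots,n_S$.

For $t=S,\dots,1$, define $\Psi_{t-1}$ by substituting $(y_t(x),x)$ for $(y_t,x_t)$ in $\Psi_t$ and integrating over $x$. Because past instruments do not enter the outcome equations, $\Psi_t$ is a function of $(y_j,x_j)_{j\le t}$ and $\omega$ only. It is bounded, and it vanishes unless $x_1,\dots,x_t$ lie in a fixed compact subset of $\X$. Lemma \ref{lm:J}, AS \ref{as:4} and dominated convergence give
\[
\lim_{n_t\to\infty}\E\Big[\Psi_t\prod_{j\le t}J_j\Big]=\E\Big[\Psi_{t-1}\prod_{j<t}J_j\Big].
\]
Taking these limits for $t=S,\dots,1$ in turn identifies
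\[
\E\Psi_0=\int w(\bar x)\Pr\big((y_1[\bar x],\dots,y_S[\bar x])=a\big)\,d\bar x .
\]
Since $w$ and $a$ are arbitrary, the theorem follows. \qed

\subsection*{Proof of Corollary \ref{co:dyn}}

Let $F_1(v)=\Pr(\gamma y_0+\theta+\zeta_1>-v)$ and $F_2(v)=\Pr(\theta+\zeta_2>-v)$. Both are left continuous and increase from zero to one.

Theorem \ref{th:dyn} identifies $F_1(x'\varphi)$ almost everywhere. Suppose that it equals $F_1^*(x'\varphi^*)$ in another model with a unit vector $\varphi^*\ne\varphi$. For almost every $x$, equality holds at all the points $x+n(\varphi-\varphi^*)$, $n\in\mathbb N$. Along these points one function tends to one and the other to zero, a contradiction. So $\varphi$ is identified.

Next, for $j=0,1$,
\[
\big|\Pr(y_2[\bar x]=1)-F_2(\gamma j+\bar x_2'\varphi)\big|\le\Pr(y_1[\bar x]\ne j).
\]
Replace $\bar x_1$ by $\bar x_1+(2j-1)n\varphi$ and let $n\to\infty$. The right side tends to zero. So $F_2$ and $F_2(\gamma+\cdot)$ are identified almost everywhere, and by left continuity everywhere. As $F_2$ is not periodic, they determine $\gamma$. \qed

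\section{Large Sample Properties: Proof of Theorem \ref{th:rate}}

Throughout, $C$ denotes constants that depend only on $d,T,r,s,M$ and the fixed functions chosen.

\subsection*{Upper bound}

Let $r<\infty$. For $z\in\Z$ put $c_{j,l}(z)=\int\Delta_l(u-z)\partial_jh(u)\,du$. By Taylor's theorem and the moment conditions on $k$, smoothing $\partial_jh$ with $k_{2^{-l}}$ changes it by at most $C2^{-lr}$. Hence $|c_{j,l}|\le C2^{-lr}$ and $\sum_lc_{j,l}=\partial_jh$. By multilinearity,
\[
\det\nabla h=\sum_{l_1,\dots,l_d\ge0}\det(c_{1,l_1},\dots,c_{d,l_d}).
\]
There are at most $(n+1)^{d-1}$ terms with $l_1+\dots+l_d=n$, and each is at most $C2^{-nr}$ in absolute value. By Lemma \ref{lm:det}, applied on the box $(-2,2)^d$, $\E(R|H_1,\omega)$ is $1\{z_1\in\Z\}/p_1$ times the sum of the terms with $n\le L$, evaluated at $z_1$. Thus
\[
|\E(R|H_1,\omega)-J_1|\le C(L+1)^{d-1}2^{-Lr}.
\]
For $\tau<1/4$, Lemma \ref{lm:J} gives $\E[y_1k_\tau(x_1)J_1]=\int k_\tau G_1=G_1(0)+O(\tau^s)$. Also $\E|k_\tau(x_1)|\le C$. So the bias of $\hat G$ is at most $C\{\tau^s+(L+1)^{d-1}2^{-Lr}\}$.

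Next, $\int(\partial_j\Delta_l)^2\le C2^{l(d+2)}$, the regressors are bounded, and the instrument densities are bounded below. Minkowski's inequality gives
\[
\E(R^2|H_1)^{1/2}\le C\sum_{n\le L}(n+1)^{d-1}2^{n(d+2)/2}\le C(L+1)^{d-1}2^{L(d+2)/2}.
\]
Since $\E k_\tau(x_1)^2\le C\tau^{-d}$, the standard deviation of $\hat G$ is at most
\[
C(L+1)^{d-1}\{2^{L(d+2)}/(N\tau^d)\}^{1/2}.
\]
With $\tau^s\asymp2^{-Lr}\asymp\rho_N$, the expression in braces is of order $\rho_N^2$ and $L\asymp\log N$. This proves the upper bound.

If $h$ is affine, then $c_{j,0}=\partial_jh$, so $\E(R|H_1,\omega)=J_1$ for $L=0$. The error is then at most $C\{\tau^s+(N\tau^d)^{-1/2}\}$, which is of order $\rho_N$.

\subsection*{Lower bound}

We use the two-point method. If the Kullback--Leibler divergence between two distributions is at most $K$, every test between them has an error probability of at least $e^{-K}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). This divergence is additive over individuals and is bounded by the $\chi^2$ divergence. It is therefore enough to find two models in $\mathcal P(r,s)$ whose values of $G_1(0)$ differ by at least a constant times $\rho_N$, and whose $\chi^2$ divergence for one individual is $O(1/N)$.

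Let the $\epsilon_t$ be i.i.d.\ with a density $f$ that is supported in $[-\frac12,\frac12]^d$, equals a constant $f_0>0$ on $[-\frac14,\frac14]^d$, and has a Lipschitz square root. Let $\psi\in C_c^\infty((-1,1)^d)$ satisfy $0\le\psi\le1$ and $\psi(0)=1$.

If $r=\infty$, take $h(z)=z$. Let the outcomes be independent across periods, with $\Pr(y_t(x)=1|\epsilon_t)=\frac12\pm\frac14\tau^s\psi(x/\tau)$ and $\tau^s=\rho_N$. These models are in the class, and their divergence is $O(\tau^{2s+d})=O(1/N)$. Now let $r<\infty$.

\emph{Step 1: the reduced form.} Choose $\lambda\asymp\rho_N^{1/r}$ with $1/(8\lambda)$ an integer, and put $\tau=\lambda^{r/s}$. For large $N$, $\tau\le1/8$. Divide $[0,\frac18]^d$ into cells $a_n+[0,\lambda]^d$. Take a nonzero $\beta\in C_c^\infty((0,1)^d)$ with $|\partial_1\beta|\le1$. For each individual draw independent symmetric signs $\sigma=(\sigma_n)$, and put
\[
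h(z)=z+\lambda^{r+1}e_1\sum_n\sigma_n\beta\Big(\frac{z-a_n}\lambda\Big),\qquad
\xi(z)=\sum_n\sigma_n(\partial_1\beta)\Big(\frac{z-a_n}\lambda\Big).
\]
Then $\det\nabla h=1+\lambda^r\xi>0$. The map $h$ changes only the first coordinate and is strictly increasing in it. So it is a bijection that maps each cell onto itself and is the identity elsewhere. The H\"older norm of order $r$ of $\nabla h$ is bounded uniformly in $\lambda$. Condition (i) after AS \ref{as:4} holds on $\X$, the regressors are bounded, and $x_1$ has a bounded density.

\emph{Step 2: the outcomes.} Let $\theta\sim\mu_\pm$ as in (\ref{eq:mu}). With independent uniform $U_t$, let
\[
y_t(x)=1\Big\{\tfrac12+\tfrac14\,\theta\,\psi(x/\tau)\,\xi\big(h^{-1}(x-\epsilon_t)\big)>U_t\Big\}.
\]
The signs, $\theta$, the $\epsilon_t$ and the $U_t$ are mutually independent. Note that
\begin{equation}\label{eq:flat}
f(x-h(z))=f_0\quad\text{whenever $\psi(x/\tau)\neq0$ and $z$ lies in a cell.}
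\end{equation}
Substitute $\epsilon_1=x-h(z)$, and use $\int\xi=0$ and $\int\xi^2=8^{-d}\int(\partial_1\beta)^2$. This gives
\[
G_1^\pm(x)=\frac12\pm\frac{\eta f_0}4\,\psi(x/\tau)\,\E\int\xi(1+\lambda^r\xi)\,dz=\frac12\pm c_0\lambda^r\psi(x/\tau),
\]
with a constant $c_0>0$. As $\lambda^r=\tau^s$, both models belong to $\mathcal P(r,s)$ when $M$ is large enough. Their values at zero differ by $2c_0\lambda^r\asymp\rho_N$.

\emph{Step 3: the divergence.} Condition on the instruments. Put $F=\prod_tf(x_t-h(z_t))$, and let $\E_\sigma$ average over the signs. The density of the data is
\[
\ell_\pm=\E_\sigma\Big[F\int\prod_t\Big\{\tfrac12+\tfrac14(2y_t-1)\,\theta\,\psi(x_t/\tau)\xi(z_t)\Big\}\,d\mu_\pm(\theta)\Big]\ \ge\ 4^{-T}\E_\sigma F .
\]
By (\ref{eq:mu}) only the terms linear in $\theta$ differ, so
\[
|\ell_+-\ell_-|\le C\sum_t\psi(x_t/\tau)\,\big|\E_\sigma[\xi(z_t)F]\big| .
\]
The $t$th term is zero unless $z_t$ lies in a cell. If it does, let $F_t$ be $F$ with the sign of that cell reversed. Symmetry gives $\E_\sigma[\xi(z_t)F]=\frac12\E_\sigma[\xi(z_t)(F-F_t)]$. By the Cauchy--Schwarz inequality,
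\[
\big(\E_\sigma[\xi(z_t)F]\big)^2\le\E_\sigma F\cdot\E_\sigma\big(\sqrt F-\sqrt{F_t}\big)^2 .
\]
When $\psi(x_t/\tau)\ne0$, the $t$th factors of $F$ and $F_t$ are equal, by (\ref{eq:flat}). Hence $F=F_t$ unless the instrument of another period lies in the same cell as $z_t$. In that case $|\sqrt F-\sqrt{F_t}|\le C\lambda^{r+1}$, because $\sqrt f$ is bounded and Lipschitz. Therefore
\[
\frac{(\ell_+-\ell_-)^2}{\ell_-}\le C\lambda^{2r+2}\,1\{\text{two instruments share a cell}\}\sum_t\psi(x_t/\tau)^2 .
\]
The regressors range over a bounded set, and two instruments share a cell with probability at most $T^2\lambda^d$. Integrating, the $\chi^2$ divergence is at most
\[
C\lambda^{2r+2+d}\tau^d\asymp\rho_N^{\,2+(d+2)/r+d/s}=1/N .
\]
This completes the proof. \qed

\end{document}
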